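# Quantized Output Feedback Stabilization by Luenberger Observers at the Minimum Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stabilizable and detectable linear plant with a known initial state bound, whose sampled output is quantized around the prediction of a Luenberger observer. Wakaiki, Zanma, and Liu (2017) gave a sufficient data rate for this loop that depends on the observer gain. We show that, for every stabilizing pair of observer and feedback gains, $N\ge2$ symbols per sample can achieve exponential convergence if and only if $N$ exceeds the product of the moduli of the unstable eigenvalues of the discretized plant. This is the lower bound for arbitrary encoders, yet our encoder only compares one entry of the current output with thresholds. The thresholds are not equally spaced in general. They are read from a finite table, whose size we do not estimate. We then also quantize the input, uniformly and with a prescheduled gain, and replace the linear feedback by a block control law. The same bound on each channel is again necessary and sufficient, and no estimate has to be sent to the encoder.

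## 1. Introduction

A feedback loop closed over a digital channel can stabilize a plant only if it carries enough symbols per sample. A converter at the sensor, however, is much simpler than a general encoder. It compares the present measurement with a few thresholds and keeps no record of its exact value. This paper shows that, with suitable thresholds, this restriction costs no data rate, even when the controller is a prescribed Luenberger observer with linear feedback.

Following Wong and Brockett (1999), the minimum data rate was found by Nair and Evans (2003) and Tatikonda and Mitter (2004). The number of symbols must exceed the product $\mathcal H$ of the moduli of the unstable eigenvalues. For partially observed plants, their encoders use past unquantized outputs to reconstruct the state, and then quantize in directions of their own choice.

The zooming quantizers of Brockett and Liberzon (2000) and Liberzon (2003) are simpler but generally need a higher rate; see Zamani and Yang (2026) for a recent state feedback design. For output feedback, Sharon and Liberzon (2012) centered the quantizer at the prediction of a pseudo-inverse observer. Wakaiki, Zanma, and Liu (2017), cited below as WZL, used a Luenberger observer with gain $L$. Their main theorem divides a hypercube of $p$ outputs into $N^p$ equal boxes and gives exponential convergence if

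$$
N>\frac{M}{1-\rho},\qquad\text{where }\ \|C(A_d-LC)^\ell L\|_\infty\le M\rho^\ell\ \text{ for all }\ell\ge0,\quad\rho<1. \tag{1}
$$

They also treated input quantization, using a third channel that returns the output estimate to the encoder.

Two other studies of quantizers acting on the current output are close to ours. Okano and Ishii (2015) used nonuniform cells for uncertain autoregressive plants and obtained tight conditions for first-order plants. Casini, Garulli, and Vicino (2023) adapted equally spaced thresholds for estimation under bounded noise. They too solved the first-order case. In higher order, their sufficient condition is that the number of levels exceed the sum of the absolute values of the nonleading coefficients of the characteristic polynomial. To our knowledge, the bound $\mathcal H$ had not been attained with such quantizers for plants of general order.

First we keep the controller of WZL, with arbitrary stabilizing gains, and change only the quantizer. We prove that (1) can be replaced by the requirement that the total number of symbols exceed $\mathcal H$, which is also necessary. In particular, a single comparator is enough exactly when $\mathcal H<2$, whatever the order of the plant. The design also tolerates noise with a known bound.

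The difficulty is that the plant dictates the directions in which the set of possible states can be cut, and a set of small volume can still be long. We therefore measure the volumes of all neighborhoods of the set. This idea, and the cone estimate in Lemma 1, come from the work of Liu, Paes Leme, and Schneider (2021) on contextual search. We integrate their potential over all scales and compare it with the expansion of the plant, which gives the exact constant.

Second we quantize the input as well. The actuator multiplies the received digit by a prescheduled vector and stores no earlier digits. With a block control law, $\mathcal H$ is the exact bound on both channels, and the third channel is not needed.

Section 2 treats output quantization, and Section 3 adds input quantization. Section 4 compares the conditions on examples, and Section 5 concludes the paper.

**Notation and Definitions.** We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norm and its induced norm, and add the subscript $\infty$ for the maximum norm. The closed unit ball is $\mathbb B$, and $\log^+a:=\log\max\{1,a\}$. For a square matrix $F$ with eigenvalues $\lambda_i$, counted with multiplicity, $r(F)$ is the spectral radius and

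$$
\mathcal H(F):=\prod_i\max\{1,|\lambda_i|\}.
$$

The letter $c$ denotes positive constants that may change from line to line.

**Plant.** The plant is

$$
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$. The rows of $C$ are $C_1,\dots,C_p$. The output is sampled, and the input is held, with period $h>0$. Thus $x_k:=x(kh)$ and $y_k:=y(kh)$ satisfy

$$
x_{k+1}=A_dx_k+B_du_k,\quad y_k=Cx_k,\qquad A_d:=e^{Ah},\quad B_d:=\int_0^he^{As}B\,ds .
$$

The proofs use the form of $A_d$ only through its invertibility.

**Assumption 1.** A bound $E_{st}>0$ on $|x(0)|$ is available.

**Assumption 2.** $(A_d,B_d)$ is stabilizable and $(C,A_d)$ is detectable.

We say that the state *converges with rate* $\gamma\in(0,1)$ if there is $c$ such that $|x(t)|\le cE_{st}\gamma^{t/h}$ for all $t\ge0$ and all $|x(0)|\le E_{st}$. *Exponential convergence* means convergence with some such rate. We recall the known lower bound (Nair and Evans, 2003) with its short proof.

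**Proposition 1.** *Suppose that the inputs are determined by the symbols on a channel that carries one of $N\ge2$ symbols per sample. Convergence with rate $\gamma$ requires $N\ge\mathcal H(A_d/\gamma)$, and exponential convergence requires $N>\mathcal H(A_d)$.*

**Proof.** Let $U$ be the spectral subspace of $A_d$ for the eigenvalues of modulus greater than $\gamma$. The vector $x_k-A_d^kx_0$ takes at most $N^k$ values. Hence $A_d^k(U\cap E_{st}\mathbb B)$ is covered by $N^k$ balls of radius $cE_{st}\gamma^k$. Comparing volumes in $U$ gives $\mathcal H(A_d/\gamma)^k\le cN^k$ for all $k$, which proves the first claim. If $r(A_d)\ge1$, then $\mathcal H(A_d/\gamma)>\mathcal H(A_d)$. Otherwise $\mathcal H(A_d)=1<N$. ∎

## 2. Output Quantization

In this section the input reaches the plant exactly, and the encoder runs a copy of the observer. This copy is driven by quantized data only.

### 2.1 Controller

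We use the controller of WZL:

$$
\hat x_{k+1}=A_d\hat x_k+B_du_k+L(q_k-\hat y_k),\qquad \hat y_k=C\hat x_k,\qquad u_k=-K\hat x_k, \tag{2}
$$

where $\hat x_0=0$ and $q_k$ is the quantized output. Set $R:=A_d-LC$ and $\bar R:=A_d-B_dK$. Whatever inputs are applied to both the plant and the observer, the error $e_k:=x_k-\hat x_k$ satisfies

$$
e_{k+1}=A_de_k-L(q_k-\hat y_k)=Re_k+L(y_k-q_k). \tag{3}
$$

### 2.2 Output Encoding

Let $N_y$ be the total number of symbols, which corresponds to $N^p$ in (1). A *table* of period $T$ consists of the following data, indexed by words $\sigma$ over $\{1,\dots,N_y\}$:

- for each word of length less than $T$, an index $i(\sigma)\in\{1,\dots,p\}$ and at most $N_y-1$ thresholds, which divide $\mathbb R$ into numbered closed intervals;
- for each word of length $1,\dots,T$, a vector $\varphi(\sigma)\in\mathbb R^p$.

The zoom parameter in the $j$th period is

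$$
\mu_j:=\gamma^{jT}E_{st}. \tag{4}
$$

At time $k\in[jT,(j+1)T)$, let $\sigma$ be the word sent since time $jT$. The encoder sends the number $s_k$ of an interval that contains the $i(\sigma)$th entry of $(y_k-\hat y_k)/\mu_j$. Both sides then set

$$
q_k:=\hat y_k+\mu_j\varphi(\sigma s_k).
$$

At a threshold either interval may be reported, and all results hold for every such choice. As in WZL, a hypercube around $\hat y_k$ is divided into boxes. The difference is that the boxes need not be equal and $q_k$ need not be the center of a box.

### 2.3 Computation of Thresholds

Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $N_y\ge2$, and let $L$ and $K$ be any gains with $r(R)<1$ and $r(\bar R)<1$.*

*(a) If $\max\{r(R),r(\bar R)\}<\gamma<1$ and $N_y>\mathcal H(A_d/\gamma)$, then there is a table for which the state and its estimate converge with rate $\gamma$ under the controller (2).*

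*(b) A table that achieves exponential convergence under (2) exists if and only if*

$$
N_y>\mathcal H(A_d). \tag{5}
$$

*If (5) fails, then no encoder with $N_y$ symbols achieves it with any controller.*

The proof reduces the design to a search problem. Fix an invertible matrix $F$, an integer $N\ge2$, and a nonempty compact convex set $X_0\subset\mathbb R^n$. At each time $k$, a *strategy* selects a row $C_i$ and cuts $X_k$ by hyperplanes $\{z:C_iF^kz=\theta\}$ into at most $N$ nonempty closed slabs. An adversary chooses one of them as $X_{k+1}$. Define the output width

$$
w_k(X):=\max_i\ \max_{z,z'\in X}C_iF^k(z-z').
$$

**Proposition 2.** *Suppose that $(C,F)$ is detectable and $N>\mathcal H(F)$. There is a constant $c$ such that every nonempty compact convex $X_0\subset\mathbb B$ admits a strategy with*

$$
\operatorname{diam}(F^kX_k)\le c
$$

*for all $k$ and all choices of the adversary. This strategy makes no cut at any time $k$ with $w_k(X_0)\le2$.*

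The last property will be used in Section 3. For a nonempty compact convex set $X$, define

$$
\Phi(X):=\int_1^\infty\log\frac{\operatorname{vol}(X+s\mathbb B)}{\operatorname{vol}(s\mathbb B)}\,\frac{ds}{s}.
$$

This potential is translation invariant and monotone under inclusion. If $D=\operatorname{diam}X$, then $X+s\mathbb B$ lies in a ball of radius $s+D$. It also contains at least $D/(2s)$ balls of radius $s$ with disjoint interiors. Therefore

$$
\tfrac12\big(\log^+(D/2)\big)^2\le\Phi(X)\le nD. \tag{6}
$$

We prove Proposition 2 in three steps:

1. Bound the decrease of $\Phi$ that one cut can guarantee (Lemma 1).
2. Show that a subspace expands only as fast as its visibility in the output allows (Lemma 2).
3. Deduce a matching bound on the growth of $\Phi$ under the dynamics (Lemma 3).

**Lemma 1.** *Let $X$ be nonempty, compact, and convex. Let $a\ne0$ be a row vector and $w:=\max_{z,z'\in X}a(z-z')$. Then $X$ can be cut by hyperplanes $\{az=\theta\}$ into at most $N$ nonempty closed slabs, each of potential at most*

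$$
\phi:=\Phi(X)-\log N\cdot\log^+(w/|a|)+3nN .
$$

**Proof.** We may assume $|a|=1$. We may also assume $w>1$, since otherwise no cut is needed. Write $X[\alpha,\beta]:=\{z\in X:\alpha\le az\le\beta\}$, and divide the interval $aX=[\theta_0,\theta_0+w]$ by a uniform grid of mesh $\epsilon\le1$.

For $j=1,\dots,N$, let $\theta_j$ be the largest grid point above $\theta_{j-1}$ with $\Phi(X[\theta_{j-1},\theta_j])\le\phi$. If there is none, put $\theta_j:=\theta_{j-1}$. If $\theta_N=\theta_0+w$, the slabs with $\theta_j>\theta_{j-1}$ give the required cut. Suppose not. Then each of the sets

$$
X^{j}:=X[\theta_{j-1},\theta_j+\epsilon],\qquad j=1,\dots,N,
$$

satisfies $\Phi(X^j)>\phi$.

Fix $s\ge1$ and put $Y:=X+s\mathbb B$. Over each section $Y\cap\{az=\theta\}$, the body $Y$ contains two opposite cones of total height at least $w$. Every section therefore has $(n-1)$-dimensional volume at most $n\operatorname{vol}(Y)/w$. Since $X^j+s\mathbb B\subset Y[\theta_{j-1}-s,\theta_j+2s]$, it follows that

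$$
\sum_{j=1}^N\operatorname{vol}(X^j+s\mathbb B)\le\Big(1+\frac{3nNs}{w}\Big)\operatorname{vol}(Y).
$$

By concavity of the logarithm,

$$
\frac1N\sum_{j=1}^N\log\frac{\operatorname{vol}(X^j+s\mathbb B)}{\operatorname{vol}(X+s\mathbb B)}\le-\log N+\frac{3nNs}{w}.
$$

Use this bound for $1\le s\le w$ and the trivial bound $0$ for $s>w$. Integration against $ds/s$ gives $\frac1N\sum_j\Phi(X^j)\le\phi$, a contradiction. ∎

For a subspace $W\ne\{0\}$, let $J(F,W)$ be the factor by which $F$ multiplies volumes in $W$, and put

$$
\kappa(W):=\max_i\max_{z\in W\cap\mathbb B}C_iz .
$$

**Lemma 2.** *Under the assumptions of Proposition 2, there are $\eta,\delta,b_0>0$ such that, for every subspace $W\ne\{0\}$ and every integer $\tau\ge1$,*

$$
\log J(F^\tau,W)\le\log N\cdot\#\{0\le k<\tau:\kappa(F^kW)>\delta\}-\eta\tau+b_0 .
$$

**Proof.** 1) Fix $W$. Let $\chi_k:=1$ if $\kappa(F^kW)>0$ and $\chi_k:=0$ otherwise. We first show that some $\tau$, depending on $W$, satisfies

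$$
\log J(F^\tau,W)<\log N\sum_{k<\tau}\chi_k. \tag{7}
$$

Let $\rho_1<\rho_2<\cdots$ be the distinct moduli of the eigenvalues of $F$, and let $U_g$ be the real spectral subspace for $\rho_g$. Write $U_{\le g}:=\bigoplus_{l\le g}U_l$ and $U_{<g}:=\bigoplus_{l<g}U_l$. Choose a complement $W_g$ of $W\cap U_{<g}$ in $W\cap U_{\le g}$. Put $n_g:=\dim U_g$ and $d_g:=\dim W_g$. Since $W=\bigoplus_gW_g$, Hadamard's inequality gives

$$
\limsup_{\tau\to\infty}\frac1\tau\log J(F^\tau,W)\le\sum_gd_g\log\rho_g. \tag{8}
$$

If $d_g=0$ whenever $\rho_g\ge1$, then the right side is negative and (7) follows. Assume otherwise, and put $\vartheta:=\liminf_{\tau}\frac1\tau\sum_{k<\tau}\chi_k$.

Take $g$ with $\rho_g\ge1$ and $d_g>0$. By detectability, the restriction of $(C,F)$ to $U_g$ is observable. Hence there are integers $\nu_i\ge0$ with sum $n_g$ such that the rows $C_iF^l$, $0\le l<\nu_i$, form a basis of the dual of $U_g$. To find them, list $C_1,C_1F,\dots$ until the first linear dependence on $U_g$, and then continue with $C_2$, and so on. Let $O$ be the matrix with these rows.

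Write $z\in W_g$ as $z'+z''$ with $z'\in U_g$ and $z''\in U_{<g}$. The map $z\mapsto z'$ is injective on $W_g$, so $|z''|\le c|z'|$. Since $O$ is injective on $U_g$, for each small $\epsilon>0$ we have

$$
|OF^kz|\ge\big(c^{-1}(\rho_g-\epsilon)^k-c(\rho_{g-1}+\epsilon)^k\big)|z'|,
$$

where the second term is absent if $g=1$. Thus $OF^k$ has rank $d_g$ on $W_g$ for all large $k$. At least $d_g$ of its rows are then nonzero on $W$, and so

$$
d_g\le\sum_{i=1}^p\sum_{l<\nu_i}\chi_{k+l}.
$$

Averaging over $k$ yields $d_g\le n_g\vartheta$. In particular $\vartheta>0$, and

$$
\sum_gd_g\log\rho_g\le\vartheta\log\mathcal H(F)<\vartheta\log N .
$$

Together with (8), this proves (7).

2) The nonzero subspaces form a compact space on which $J(F^\tau,\cdot)$ and $\kappa(F^k\,\cdot)$ are continuous. By (7), each subspace has a neighborhood, an integer $\tau_0\ge1$, and a number $\epsilon>0$ such that

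$$
\log J(F^{\tau_0},W)\le\log N\cdot\#\{k<\tau_0:\kappa(F^kW)>\epsilon\}-\epsilon
$$

for all $W$ in that neighborhood. Choose a finite subcover. Let $\delta$ be the least of its numbers $\epsilon$, and let $\bar\tau$ be the largest of its integers $\tau_0$.

Along the orbit of any $W$, the interval $[0,\tau)$ splits into at least $\tau/\bar\tau-1$ consecutive segments of this kind and a remainder shorter than $\bar\tau$. Now $J$ is multiplicative along the orbit, and the remainder contributes at most $n\bar\tau\log^+\|F\|$ to $\log J$. The lemma follows with $\eta:=\delta/\bar\tau$. ∎

**Lemma 3.** *Under the assumptions of Proposition 2, there are an integer $\tau\ge1$ and $b_1>0$ such that every nonempty compact convex set $X$ satisfies*

$$
\Phi(F^\tau X)\le\Phi(X)+\log N\sum_{k<\tau}\log^+w_k(X)-\log^+\operatorname{diam}X+b_1 .
$$

**Proof.** Choose $\tau$ with $\eta\tau\ge b_0+n\log(2n+1)+1$. Then choose $\Lambda\ge\max\{2,1/\delta\}$ with $\|F^k\|\le\Lambda$ for $|k|\le\tau$.

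Apply John's theorem (John, 1948) in the affine hull of $X$. After a translation, it gives $\mathcal E\subset X\subset n\mathcal E$ for an ellipsoid $\mathcal E$ centered at the origin, with semiaxes $a_1\ge\dots\ge a_n\ge0$. We must bound $\int_1^\infty f(s)\,ds/s$, where

$$
f(s):=\log\frac{\operatorname{vol}(F^\tau X+s\mathbb B)}{\operatorname{vol}(X+s\mathbb B)} .
$$

*Large scales.* From $F^\tau X\subset n\Lambda a_1\mathbb B$ we get $f(s)\le n^2\Lambda a_1/s$. The range $s\ge\max\{1,a_1\}$ thus contributes at most $n^2\Lambda$.

*Scales near a semiaxis.* Call $s\in[1,a_1]$ *exceptional* if some $a_j$ lies in $(\Lambda^{-2}s,\Lambda^2s)$. These scales have measure at most $4n\log\Lambda$ with respect to $ds/s$. Since $0\in X$, we have $F^\tau X+s\mathbb B\subset\Lambda F^\tau(X+s\mathbb B)$. Hence $f(s)\le2n\log\Lambda$ at every scale.

*Remaining scales.* Let $s\in[1,a_1]$ be nonexceptional. Let $W$ be the span of the axes with $a_j\ge\Lambda^2s$, which is nonzero. Put $\mathcal E_W:=\mathcal E\cap W$ and $W':=F^\tau W$. Then

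$$
\mathcal E\subset\mathcal E_W+\Lambda^{-2}s\mathbb B,\qquad s\mathbb B\cap W'\subset F^\tau\mathcal E_W .
$$

Consequently,

$$
\begin{aligned}
F^\tau X+s\mathbb B&\subset nF^\tau\mathcal E_W+(n+1)s\mathbb B\subset(2n+1)\big(F^\tau\mathcal E_W+(s\mathbb B\cap W'^{\perp})\big),\\
X+s\mathbb B&\supset\mathcal E_W+(s\mathbb B\cap W^\perp).
\end{aligned}
$$

The last set in each line is an orthogonal product, so $f(s)\le\log J(F^\tau,W)+n\log(2n+1)$.

For $k<\tau$ we also have $F^kX\supset\Lambda s\mathbb B\cap F^kW$. Thus $\kappa(F^kW)>\delta$ implies $w_k(X)>s$. By Lemma 2 and the choice of $\tau$,

$$
f(s)\le\log N\cdot\#\{k<\tau:w_k(X)>s\}-1 .
$$

Integrating over the three ranges, we obtain

$$
\Phi(F^\tau X)-\Phi(X)\le\log N\sum_{k<\tau}\log^+w_k(X)-\log^+a_1+4n\log\Lambda\,(2n\log\Lambda+1)+n^2\Lambda .
$$

Since $\operatorname{diam}X\le2na_1$, the lemma follows. ∎

**Proof of Proposition 2.** We work in blocks of the length $\tau$ given by Lemma 3. In the $j$th block, put $Y_\ell:=F^{j\tau}X_{j\tau+\ell}$ for $0\le\ell\le\tau$.

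If $w_\ell(Y_\ell)\le2$, make no cut. This covers all times $k$ with $w_k(X_0)\le2$. Otherwise select a row $C_i$ attaining $w_\ell(Y_\ell)$, and cut $Y_\ell$ by Lemma 1 with $a=C_iF^\ell$. In both cases,

$$
\Phi(Y_{\ell+1})\le\Phi(Y_\ell)-\log N\cdot\log^+w_\ell(Y_\ell)+b_2,
$$

where $b_2:=3nN+\log N\cdot\log\max\{2,\max_{i,\,\ell<\tau}|C_iF^\ell|\}$.

The sets are nested, so $w_\ell(Y_\ell)\ge w_\ell(Y_\tau)$. Sum the inequalities over $\ell$ and apply Lemma 3 to the final set $Y_\tau$. The width terms cancel, and with $b:=b_1+\tau b_2$ we obtain

$$
\Phi(F^\tau Y_\tau)\le\Phi(Y_0)-\log^+\operatorname{diam}Y_\tau+b .
$$

Therefore either $\Phi(F^\tau Y_\tau)\le\Phi(Y_0)$ or $\operatorname{diam}Y_\tau\le e^b$. In the second case, (6) gives $\Phi(F^\tau Y_\tau)\le n\|F^\tau\|e^b$.

The set $F^\tau Y_\tau$ starts the next block, and $\Phi(X_0)\le2n$. Hence $\Phi(F^{j\tau}X_{j\tau})\le\max\{2n,n\|F^\tau\|e^b\}$ for all $j$. By (6), the diameters are bounded at the block boundaries, and hence at all times. ∎

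**Proof of Theorem 1.** (a) Choose $\gamma_1\in(r(R),\gamma)$ with $N_y>\mathcal H(A_d/\gamma_1)$, and put $F:=A_d/\gamma_1$. The pair $(C,F)$ is detectable because $r(R/\gamma_1)<1$. Take the strategy of Proposition 2 with $N=N_y$ and $X_0=\mathbb B$.

We construct the table for zoom parameter $1$ and initial error $e_0=z\in\mathbb B$. By (3),

$$
e_k=A_d^kz-\xi_k,\qquad\text{where }\ \xi_0:=0,\quad\xi_{k+1}:=A_d\xi_k+L\varphi(s_0\cdots s_k).
$$

The vector $\xi_k$ depends only on $s_0,\dots,s_{k-1}$, and

$$
C_iF^kz=\gamma_1^{-k}\big((y_k-\hat y_k)_i+C_i\xi_k\big).
$$

A cut at $C_iF^kz=\theta$ is thus realized by the threshold $\gamma_1^k\theta-C_i\xi_k$, and the transmitted symbol names a slab $X_{k+1}$ containing $z$. For the word $\sigma=s_0\cdots s_k$, fix a point $z_\sigma$ of that slab and define

$$
\varphi(\sigma):=C(A_d^kz_\sigma-\xi_k).
$$

This defines the table recursively. Proposition 2 gives

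$$
|y_k-q_k|=|CA_d^k(z-z_\sigma)|\le c\gamma_1^k .
$$

Since $r(R)<\gamma_1$, (3) then yields $|e_k|\le c_1\gamma_1^k$, with $c_1$ independent of the period. Choose $T$ with $c_1\gamma_1^T\le\gamma^T$, and truncate the table at length $T$.

By scaling, $|e_{jT}|\le\mu_j$ implies $|e_{(j+1)T}|\le\mu_{j+1}$. Since $|e_0|\le\mu_0$, induction gives

$$
|e_k|+|q_k-\hat y_k|\le cE_{st}\gamma^k\qquad(k\ge0). \tag{9}
$$

So far we have not used the feedback law.

Finally, $x_{k+1}=\bar Rx_k+B_dKe_k$ and $r(\bar R)<\gamma$ imply $|x_k|+|\hat x_k|\le cE_{st}\gamma^k$. Between samples, $|x(t)|\le c(|x_k|+|\hat x_k|)$. This proves (a).

(b) Under (5), the hypotheses of (a) hold for all $\gamma$ close to $1$. Necessity is Proposition 1. ∎

The same table works in the presence of noise.

**Corollary 1.** *Let the assumptions of Theorem 1 and (5) hold. Suppose that*

$$
x_{k+1}=A_dx_k+B_du_k+\epsilon^x_k,\qquad y_k=Cx_k+\epsilon^y_k,
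$$

*where $|\epsilon^x_k|,|\epsilon^y_k|\le\Delta$ and $\Delta$ is known. There are a table, $\lambda\in(0,1)$, and $\epsilon,c>0$, all independent of $\Delta$ and $E_{st}$, such that the zoom parameter $\mu_j:=\max\{\lambda^jE_{st},\Delta/\epsilon\}$ gives*

$$
|x_k|+|\hat x_k|\le c\big(\lambda^{k/T}E_{st}+\Delta\big).
$$

**Proof.** Take the table constructed above and $\lambda\in(\gamma^T,1)$. We claim that, for zoom parameter $1$ and $|e_0|\le1$, noise bounded by a sufficiently small $\epsilon$ gives $|e_T|\le\lambda$.

Otherwise there are runs with noise tending to zero and $|e_T|>\lambda$. Along a subsequence, they produce the same word and their initial errors converge. For a fixed word, the errors and the quantizer inputs are continuous in $e_0$ and the noise. The intervals are closed, so the limit is an admissible noiseless run with $|e_T|\ge\lambda>\gamma^T$. This is impossible.

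Scaling and induction now give $|e_{jT}|\le\mu_j$. Since the table is finite, $|e_k|\le c\mu_j$ throughout the $j$th period. The conclusion follows from $x_{k+1}=\bar Rx_k+B_dKe_k+\epsilon^x_k$ and $r(\bar R)<1$. ∎

**Remark 1.** By Proposition 1, any plant and gains covered by (1) satisfy (5) with $N_y=N^p$. Theorem 1 therefore never needs more symbols than the theorem of WZL, and its condition does not involve $L$.

**Remark 2.** The error bound in Corollary 1 does not use the feedback law, so it applies to the estimation problem of Casini et al. (2023). A binary sensor has only one threshold, so the spacing of thresholds plays no role for it. For such a sensor we obtain bounded estimation errors in every order whenever $\mathcal H(A_d)<2$.

## 3. Input and Output Quantization

We now restrict the input channel to $N_u$ symbols per sample. The encoder no longer runs an observer, and it receives nothing from the controller.

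### 3.1 Controller

The controller runs the observer in (2) with the input that is actually applied, and resets $\hat x$ to zero at the times $jT$. It sends a digit

$$
d_k\in\mathcal D:=\{-(N_u-1),\,-(N_u-3),\,\dots,\,N_u-1\}.
$$

In place of the law $u_k=-K\hat x_k$, it selects a block of digits at a time from the state estimate. The selection rule is given in Section 3.4.

### 3.2 Output Encoding

We use a table as in Section 2.2, now centered at the origin. The encoder compares one entry of $y_k/\mu_j$ with the thresholds, and the controller sets $q_k:=\mu_j\varphi(\sigma s_k)$, with $\mu_j$ as in (4). Besides the clock, the encoder needs only the symbols it has sent in the current period.

### 3.3 Input Encoding

Vectors $v_0,\dots,v_{T-1}\in\mathbb R^m$ are fixed in advance, and the actuator applies

$$
u_{jT+\ell}=\mu_j\,d_{jT+\ell}\,v_\ell\qquad(0\le\ell<T). \tag{10}
$$

For $m=1$, this is a uniform quantizer centered at the origin with a prescheduled range, as in WZL. For $m>1$, it is such a quantizer along a prescheduled direction. In particular, the actuator cannot collect several digits and decode them together.

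### 3.4 Computation of Gain Sequence $\{v_\ell\}$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $N_y,N_u\ge2$.*

*(a) Suppose that $0<\gamma<1$, that $(A_d/\gamma,B_d,C)$ is stabilizable and detectable, and that $\min\{N_y,N_u\}>\mathcal H(A_d/\gamma)$. Then there is a scheme of the form in Sections 3.1–3.3 for which the state converges with rate $\gamma$.*

*(b) A scheme of this form achieves exponential convergence if and only if it can be achieved by any scheme with these alphabets, and this is the case exactly when*

$$
\min\{N_y,N_u\}>\mathcal H(A_d).
$$

The new ingredient is the following lemma, which we derive from Proposition 2 for the transposed system. Its first step is a second moment argument with random gains, in the spirit of Peres, Simon, and Solomyak (2006). Its second step uses a covering device of Rogers (1959).

**Lemma 4.** *Let $F$ be invertible with no eigenvalue on the unit circle, let $(F,G)$ be stabilizable, and let $N_u>\mathcal H(F)$. There is $\nu>0$ such that, for arbitrarily large $T$, there are vectors $v_0,\dots,v_{T-1}$ with the following property. For every $z\in\mathbb B$, some digits $d_k\in\mathcal D$ satisfy*

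$$
\Big|F^Tz+\sum_{k<T}F^{T-1-k}Gv_kd_k\Big|\le T^\nu .
$$

**Proof.** We shall also obtain a polynomial bound on $|v_k|$. The stable component of the final state is then polynomially bounded automatically. Hence we may assume that all eigenvalues of $F$ lie outside the unit circle and that $(F,G)$ is controllable. Write $N:=N_u$, and let $t$ be a large integer. All constants below are independent of $t$.

1) *A reachable set of substantial volume.* Let $g_0,\dots,g_{t-1}$ be independent standard Gaussian vectors, and put

$$
Y(d):=\sum_{k<t}F^kGg_kd_k,\qquad d\in\mathcal D^t .
$$

Let $d$ and $d'$ be uniform on $\mathcal D^t$, independent of each other and of the $g_k$. Define

$$
S:=\{k:d_k\ne d_k'\},\qquad\Gamma_S:=I+\sum_{k\in S}F^kGG^\top(F^\top)^k .
$$

Given $d$ and $d'$, the vector $V:=Y(d)-Y(d')$ is centered Gaussian with covariance $\Sigma\succeq\Gamma_S-I$. Using $\mathbb E\,e^{-|V|^2/2}=\det(I+\Sigma)^{-1/2}$, we obtain

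$$
\Pr\big(|V|\le\sqrt n\ \big|\ d,d'\big)\le e^{n/2}(\det\Gamma_S)^{-1/2}\le c\operatorname{vol}(P_S),
$$

where

$$
P_S:=\{\omega\in\mathbb B:\ |G^\top(F^\top)^k\omega|_\infty\le1\ \text{ for all }k\in S\}.
$$

The last inequality holds because $P_S$ contains the ellipsoid $\{\omega:\omega^\top\Gamma_S\omega\le1\}$.

Let $Z(\omega):=\{k<t:|G^\top(F^\top)^k\omega|_\infty\le1\}$. A point $\omega\in\mathbb B$ belongs to $P_S$ exactly when $S\subset Z(\omega)$, which has probability $N^{\#Z(\omega)-t}$. The function $Z(\cdot)$ is constant on each open cell of an arrangement of at most $2mt$ hyperplanes, and there are at most $ct^n$ cells. Summing over the sets $Z$ that occur on these cells gives

$$
\Pr(|V|\le\sqrt n)\le c\int_{\mathbb B}N^{\#Z(\omega)-t}d\omega\le c\sum_ZN^{\#Z-t}\operatorname{vol}(P_Z).
$$

Apply Proposition 2 to the observable pair $(G^\top,F^\top)$ with $X_0=P_Z$. No cut is made at the times in $Z$, so $P_Z$ is a union of at most $N^{t-\#Z}$ sets $X_t$. Each satisfies $\operatorname{diam}((F^\top)^tX_t)\le c$ and hence has volume at most $c|\det F|^{-t}$. Therefore

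$$
\Pr(|V|\le\sqrt n)\le ct^n|\det F|^{-t}. \tag{11}
$$

By Markov's inequality, we can fix the vectors $g_k$ so that $\sum_k|g_k|\le ct$ and (11) holds, with a larger $c$, for the probability over $d,d'$ alone.

Partition $\mathbb R^n$ into unit cubes $Q$. The sum $\sum_Q\Pr(Y(d)\in Q)^2$ is at most the left side of (11). By the Cauchy–Schwarz inequality, the values of $Y$ meet at least $|\det F|^t/(ct^n)$ cubes. Thus

$$
\Omega:=F^{-t}\big(Y(\mathcal D^t)+\sqrt n\,\mathbb B\big)
$$

has volume at least $1/(ct^n)$. Since the negative powers of $F$ are bounded, $\Omega\subset ct\,\mathbb B$.

2) *Filling the gaps.* The image of $\Omega$ in the torus $\mathbb R^n/\mathbb Z^n$ has measure at least $1/(ct^{2n})$. Suppose that a subset $\Omega'$ of the torus has a complement of measure $\alpha$. Then the complement of $(\Omega'+f)\cup(\Omega'-f)$ has mean measure $\alpha^2$ when $f$ is uniform, because $2f$ is also uniform.

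Repeating this observation, we find $f_1,\dots,f_l\in[0,1]^n$ such that the image of $\Omega+\{\sum_j\pm f_j\}$ has a complement of measure at most $\exp(-2^l/(ct^{2n}))$. For large $t$, the set $F^{-t}\mathbb B$ embeds in the torus and has measure $\operatorname{vol}(\mathbb B)|\det F|^{-t}$. This exceeds the measure of the complement for some $l\le c\log t$. Every translate of $F^{-t}\mathbb B$ then meets the image, and so

$$
\mathbb R^n=\Omega+F^{-t}\mathbb B+\Big\{\sum_j\pm f_j\Big\}+\big(\mathbb Z+\tfrac12\big)^n .
$$

To represent a point of $\mathbb B$, we need only lattice vectors of norm at most $ct$. Every element of $\mathbb Z+\frac12$ of modulus less than $2^{l'}$ has the form $\sum_{j=0}^{l'}\pm2^{j-1}$. We may therefore dispense with the lattice by appending at most $c\log t$ multiples of coordinate vectors to the list.

We obtain $f_1,\dots,f_l$, with $l\le c\log t$ and $|f_j|\le ct$, such that for every $z\in\mathbb B$ some signs and some $d\in\mathcal D^t$ satisfy

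$$
\Big|F^t\Big(z+\sum_j\pm f_j\Big)+Y(d)\Big|\le\sqrt n+1. \tag{12}
$$

3) *Realization by digits.* Put $t_0:=nl$, $T:=t_0+t$, and $\beta:=\|F^{t_0}\|$. Then $\beta\le t^c$. By controllability, for each $j=1,\dots,l$ there are vectors $v_k$, $(j-1)n\le k<jn$, with $|v_k|\le c\beta|f_j|$ and

$$
(N-1)\sum_{k=(j-1)n}^{jn-1}F^{t_0-1-k}Gv_k=\beta f_j .
$$

Using the digit $N-1$ throughout this group, or $-(N-1)$ throughout, adds $\pm\beta f_j$ to the state at time $t_0$.

For the remaining steps, set $v_{T-1-k}:=\beta g_k$ for $k<t$. Applying (12) to $F^{t_0}z/\beta\in\mathbb B$ gives a final state of norm at most $\beta(\sqrt n+1)$. This bound and all the norms $|v_k|$ are polynomially bounded in $T$. ∎

**Proof of Theorem 2.** (a) Choose $\gamma_2<\gamma_1<\gamma$ so that the hypotheses of (a) remain valid for $\gamma_2$ and no eigenvalue of $A_d$ has modulus $\gamma_2$. Choose $L$ with $r(R)<\gamma_1$.

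Apply Lemma 4 to $F=A_d/\gamma_2$ and $G=B_d$, with a length $T_1$ satisfying $T_1^\nu\gamma_2^{T_1}\le\gamma_1^{T_1}/2$. Put $\bar v_k:=\gamma_2^{k+1}v_k$. For every $z\in\mathbb B$, some digits satisfy

$$
\Big|A_d^{T_1}z+\sum_{k<T_1}A_d^{T_1-1-k}B_d\bar v_kd_k\Big|\le\frac{\gamma_1^{T_1}}2. \tag{13}
$$

For the moment, let the encoder know $\hat y_k$, and do not reset the observer. The proof of Theorem 1 provides a table for which (9) holds with rate $\gamma_1$, for any inputs. Hence

$$
\hat x_{(j+1)T_1}=A_d^{T_1}\hat x_{jT_1}+\sum_{\ell<T_1}A_d^{T_1-1-\ell}B_du_{jT_1+\ell}+\zeta_j,\qquad|\zeta_j|\le c_2E_{st}\gamma_1^{jT_1}.
$$

Define $\bar\mu_j:=2c_2E_{st}\gamma_1^{(j-1)T_1}$. If $|\hat x_{jT_1}|\le\bar\mu_j$, select digits by (13) for $z=\hat x_{jT_1}/\bar\mu_j$, and apply $u_{jT_1+\ell}=\bar\mu_j\bar v_\ell d_\ell$. Then

$$
|\hat x_{(j+1)T_1}|\le\tfrac12\gamma_1^{T_1}\bar\mu_j+c_2E_{st}\gamma_1^{jT_1}=\bar\mu_{j+1}.
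$$

Since $\hat x_0=0$, the bound holds for all $j$. Combining it with (9) and the bound on the inputs, we obtain

$$
|x(t)|\le c_3E_{st}\gamma_1^{t/h}.
$$

Choose $T$ with $c_3\gamma_1^T\le\gamma^T$. In the scheme just constructed, $\hat y_k/E_{st}$ is a function of $s_0,\dots,s_{k-1}$. For $k<T$ it can therefore be absorbed offline into the thresholds and the vectors $\varphi$. Moreover, the vector that multiplies the digit at time $k$ is $E_{st}$ times a vector that depends only on $k$.

The first $T$ steps thus have the form of Sections 3.1–3.3, and they give $|x_T|\le\gamma^TE_{st}$. Restarting at each time $jT$, with $\mu_j$ in place of $E_{st}$, proves (a).

(b) If $\min\{N_y,N_u\}>\mathcal H(A_d)$, then (a) applies for all $\gamma$ close to $1$. Conversely, Proposition 1 applies to each of the two channels. ∎

**Remark 3.** The variation of the gain within a period is used in the proof. Binary inputs with a constant gain lead to the question of when certain self-affine sets have interior points. For an expanding matrix $F$ with a cyclic input vector, Hare and Sidorov (2015) obtained interior points when $|\det F|\le2^{1/n}$. Theorem 2 covers the whole range $\mathcal H<2$ with scheduled gains, but it does not settle the constant-gain question.

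## 4. Numerical Examples

### 4.1 Comparison of Data-Rate Conditions

Consider first

$$
A_d=\begin{bmatrix}\lambda&1\\0&\lambda\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad\lambda>1 .
$$

The deadbeat condition of WZL, the pseudo-inverse condition of Sharon and Liberzon, and the condition of Casini et al. all reduce to $N>\lambda^2+2\lambda$. Condition (5) is $N_y>\lambda^2$.

No choice of $L$ in (1) closes the gap for the values of $\lambda$ below. To see this, put $t_\ell:=CR^{\ell-1}L$. The function

$$
1-\sum_{\ell\ge1}t_\ell\zeta^{-\ell}=\frac{\det(\zeta I-A_d)}{\det(\zeta I-R)}
$$

has a double zero at $\zeta=\lambda$. Hence $\sum_\ell t_\ell\lambda^{-\ell}(1-a\ell)=1$ for every real $a$, and

$$
\frac M{1-\rho}\ge\sum_{\ell\ge1}|t_\ell|\ge\Big(\max_{\ell\ge1}\lambda^{-\ell}|1-a\ell|\Big)^{-1}.
$$

The right side exceeds $3$ for $(\lambda,a)=(1.4,\,0.55)$ and equals $7$ for $(\lambda,a)=(2,\,5/7)$. This gives the first two rows of Table 1.

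The other rows are the benchmarks of WZL. Their entries in the first three columns are as reported in that paper, where (1) was evaluated for a Kalman gain. For the motor drive and the cylinder, WZL note that the unstable poles lie on the imaginary axis, so $\mathcal H=1$. The pendulum has one pole with positive real part, near $7.11$, and $h=0.03$ gives $\mathcal H\approx1.24$. The batch reactor has two, near $1.99$ and $0.06$, and $h=0.1$ gives $\mathcal H\approx1.23$.

**Table 1.** Number of symbols per sample required by each condition.

| Plant | Condition (1) | Deadbeat | Pseudo-inverse | Theorem 1 |
|---|---|---|---|---|
| Double pole at $1.4$ | $\ge4$ for every $L$ | 5 | 5 | 2 |
| Double pole at $2$ | $\ge8$ for every $L$ | 9 | 9 | 5 |
| Inverted pendulum | 25 | 16 | 16 | 2 |
| Two-mass motor drive | 5 | 7 | 3 | 2 |
| Pneumatic cylinder | 2 | 7 | 3 | 2 |
| Batch reactor | 529 | 16 | 16 | 2 |

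### 4.2 Input and Output Quantization of Inverted Pendulum

For the pendulum, WZL used $151$, $301$, and $1601$ levels per component on the output, estimate, and input channels. Their bounds decay with rate $0.8845$.

The eigenvalues of $A_d$ have moduli of about $1.24$, $1$, $0.85$, and $0.49$. Thus

$$
\mathcal H(A_d/0.8845)\approx1.58<2 .
$$

By Theorem 2, the same rate is attainable with one bit per sample on the output channel, one bit on the input channel, and no estimate channel. This comparison concerns data rates and decay rates only. We have not computed the tables or simulated the transients, which may be large.

## 5. Conclusion

For stabilizable and detectable plants with a known initial state bound, threshold quantization of the current output attains the minimum data rate for exponential convergence. This holds for every stabilizing Luenberger controller. With a block control law, the same rate suffices on the input channel for a uniform quantizer with a prescheduled gain.

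The price is a finite table of generally unequal thresholds. Its period and the transient constants come from a compactness argument, and we have not bounded them. Quantitative bounds and an efficient computation of the table remain open.
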